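\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}

\title{Search and Rescue on a Bayesian network of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an efficient polynomial-time approximation scheme for Search and Rescue games in which the probability distribution and the partial order decompose along a common tree of bounded width. The correlations may have any sign and any strength. On an unordered set this covers all completely reducible distributions, and it comes with an approximate version of Lidbetter's depth-first theorem. The exact value is strongly NP-hard to compute, already for completely reducible distributions with Bayesian factors at least one. We also disprove the backjumping conjecture of Brethouwer and Fokkink.
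\end{abstract}
\maketitle

\section{Introduction}

In a Search and Rescue game, or SR game, Hider picks one of $n$ locations and Searcher inspects locations one at a time. Every location $x$ carries a Bernoulli random variable $\beta_x$, and the operation is lost if Searcher inspects a location with $\beta_x=0$ before she has rescued Hider. She maximizes the probability of a rescue and he minimizes it.

The game is due to Lidbetter~\cite{L}, who solved it for independent variables and on trees, where a mix of depth-first searches is optimal. Later variants~\cite{HL,LX,YLB} also rest on independent risks. Brethouwer and Fokkink~\cite{BF} put a partial order on the locations and allowed the variables to be dependent. They observed that Lidbetter's tree is a Bayesian network, and that its distribution belongs to a larger class, which they called \emph{completely reducible}. Such a distribution is described by a tree with weighted nodes, as in Fig.~\ref{fig}. The probability that a set of leaves can be searched successfully is the product of the weights on the subtree that connects this set to the root. The weights of the internal nodes are the \emph{Bayesian factors}.

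\begin{figure}[htbp]
\centering
\begin{tikzpicture}[->, level distance=1.15cm,
 c/.style={draw,circle,minimum size=8mm,inner sep=0pt},
 level 1/.style={sibling distance=4cm},
 level 2/.style={sibling distance=3cm},
 level 3/.style={sibling distance=1.4cm}]
\node[c]{$w$}
 child{node[c]{$w$}
  child{node[c]{$2$}
   child{node[c,label=below:{$a$}]{$\frac14$}}
   child{node[c,label=below:{$a'$}]{$\frac14$}}}
  child{node[c]{$2$}
   child{node[c,label=below:{$b$}]{$\frac14$}}
   child{node[c,label=below:{$b'$}]{$\frac14$}}}}
 child{node[c,label=below:{$c$}]{$\frac9{10}$}};
\end{tikzpicture}
\caption{A completely reducible distribution. For $w=1$, each of $a$ and $a'$ succeeds with probability $\frac12$, and both succeed with probability $\frac18$.}\label{fig}
\end{figure}

If no Bayesian factor exceeds one, then Lidbetter's solution applies. For general factors Brethouwer and Fokkink regarded a solution as out of reach. For factors that are all at least one, they conjectured that optimal play involves a backjumping search. They also asked what remains of the depth-first theorem for other distributions, whether the value can be bounded effectively, and what an order does to the game.

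We answer these questions for games of \emph{bounded width}. Roughly speaking, a game has width $d$ if its locations are the leaves of a tree in which the two sides of every edge interact only through a random variable with $d$ values and through $d$ types of order relation. A completely reducible distribution on an unordered set has width two, whatever its Bayesian factors are. A Bayesian network on a poset has bounded width if its variables have boundedly many values and its moral graph together with the Hasse diagram has bounded treewidth.

Our main result, Theorem~\ref{thm:main}, computes strategies for both players that are optimal up to a factor $1-\eps$, in time $2^{(d/\eps)^{O(1)}}$ times a fixed polynomial. The error is relative, even if the value is exponentially small. The algorithm works because the depth-first theorem survives in an approximate form. A depth-first search crosses every edge of the tree at most twice. Theorem~\ref{thm:dfs} says that on an unordered set, for fixed $d$ and $\eps$, Searcher can secure a fraction $1-\eps$ of the value with searches that cross every edge $O(\log\log n)$ times.

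Unless $\mathrm P=\mathrm{NP}$, the scheme cannot be made exact or fully polynomial. By Theorem~\ref{thm:hard}, the value is strongly NP-hard to compute for completely reducible distributions with all factors at least one. Theorem~\ref{thm:back} shows that Fig.~\ref{fig} is a counterexample to the backjumping conjecture.

The closest earlier algorithms concern submodular search. The probability that the search of a set fails is a submodular function of that set, so an unordered SR game is a submodular search game in the sense of Fokkink, Lidbetter and V\'egh~\cite{FLV}. Those games can be approximated within a factor two~\cite{FLV,HLP}. That factor applies to the probability of failure, and it gives no guarantee on the rescue probability once the value is below $\frac12$. The complexity of submodular search games is asked for in~\cite{FLV}, and Theorem~\ref{thm:hard} applies to them as well.

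We borrow several tools. Geometric layers are familiar from minimum latency problems~\cite{AK}. De Campos~\cite{dC} rounded messages to approximate the most probable configuration of a network with bounded treewidth and bounded state spaces, and rounding is combined with balanced decompositions in~\cite{MS}. The step from best responses to strategies is the multiplicative weights method~\cite{FS}, which was brought to search games in~\cite{HLP}. These tools do not by themselves give polynomial time, because a search consists of about $\log n$ nested sets that all have to be tracked. The new ingredient is Lemma~\ref{lem:structure}, by which few of these sets matter at any one edge.

\medbreak
Section~2 defines the width of a game. Section~3 contains the depth-first theorem and Section~4 turns it into an algorithm. Section~5, which can be read directly after Section~2, contains the counterexample and the hardness result.

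\section{Definitions and notation}

Let $(X,<)$ be a poset of $n\geq3$ locations. For $S\subset X$ let $Pr(S)$ be the probability that $\beta_x=1$ for all $x\in S$. We assume that $Pr(x)>0$ for all $x$. A \emph{search} $\sigma$ is a sequence of distinct locations, and it is \emph{complete} if it contains all of them. There are two games~\cite{BF}. In the \emph{OSR game} no location may be searched after a greater one. In the \emph{CSR game} the search has to be an increasing chain. If $\sigma_{\leq x}$ is the set of locations up to and including $x$, then Searcher's payoff is
\[
\Pi(\sigma,x)=Pr(\sigma_{\leq x}).
\]
It is zero if $x$ does not occur in $\sigma$. We extend $\Pi$ to mixed strategies $\mu$ for Searcher and $q$ for Hider, and we write $V$ for the value. Let $p=\min_x Pr(x)$. Searcher can inspect a single random location and Hider can pick the worst location, so
\begin{equation}\label{trivial}
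p/n\leq V\leq p.
\end{equation}

The two components that arise if an edge is removed from a tree are the \emph{sides} of that edge.

\begin{definition}
A \emph{Markov tree of width} $d\geq2$ is a tree $T$ of maximum degree at most three, whose leaves are the locations, with a random variable $Z_e$ on every edge. Each $Z_e$ takes at most $d$ values, and $Z_e=\beta_x$ if $e$ is the edge at the leaf~$x$. For every edge $e$ we require:
\begin{itemize}
\item[(M)] Given $Z_e$, the variables on one side of $e$ are jointly independent of those on the other side.
\item[(O)] The locations on either side of $e$ fall into at most $d$ \emph{classes}. Here two locations are in the same class if they have the same relation (smaller, greater or incomparable) to each location on the other side.
\end{itemize}
\end{definition}

Condition (O) is void if $X$ is unordered. We write $\pi_e(z)=\Prob(Z_e=z)$ and we discard values of probability zero. By (M), the variables can be generated one vertex at a time, starting from any leaf. In particular, their joint distribution is a product of factors, each involving only the edges at a single vertex. As the input of an algorithm, a game consists of the poset, the tree, and a rational table for the joint distribution of the variables at each internal vertex.

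\medbreak
\textbf{Completely reducible distributions.}
Take a rooted binary tree with leaf set $X$ and positive weights $w_v$, and let $A_v$ be the set of leaves below the node $v$. By~\cite[Section 4]{BF}, a completely reducible distribution has the form
\begin{equation}\label{reducible}
Pr(S)=\prod_{v\colon S\cap A_v\neq\emptyset}w_v .
\end{equation}
Conversely, a distribution of this form is completely reducible, since any set of two or more leaves splits into co-independent parts at its lowest common ancestor. The reader may take \eqref{reducible} as the definition. A weight that exceeds one is not a probability, which is why the tree is called pseudo-Bayesian in~\cite{BF}. It nevertheless carries genuine random variables.

\begin{lemma}\label{lem:two}
If $X$ is unordered and the distribution is given by \eqref{reducible}, then the same tree is a Markov tree of width two. Its tables can be computed in polynomial time.
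\end{lemma}

\begin{proof}
On the edge above $v$ put $Z_v=\max\{\beta_x\colon x\in A_v\}$. For nonempty $S\subset A_v$ and arbitrary $S'\subset X\setminus A_v$ we have $Pr(S\cup S')=g(S)h(S')$, where $g$ collects the weights in the subtree of $v$ and $h$ collects the others. Let $R\subset A_v$ be nonempty and let $R'\subset X\setminus A_v$. By inclusion and exclusion, the set of successful locations equals $R\cup R'$ with probability
\[
\sum_{R\subset S\subset A_v}(-1)^{|S\setminus R|}g(S)\ \cdot
\sum_{R'\subset S'\subset X\setminus A_v}(-1)^{|S'\setminus R'|}h(S').
\]
So given $Z_v=1$, the $\beta_x$ inside $A_v$ are independent of those outside. Given $Z_v=0$, those inside are constant. Every other edge variable is a function of $Z_v$ and the $\beta_x$ on its own side, which proves (M).

Let $v$ have children $a,b$, and let $\omega_v$ be the product of the weights from the root down to and including $v$. For nonempty $S\subset A_a$ and $S'\subset A_b$ we have $Pr(S\cup S')=Pr(S)Pr(S')/\omega_v$. Inclusion and exclusion gives
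\[
\Prob(Z_a=Z_b=1)=\Prob(Z_a=1)\Prob(Z_b=1)/\omega_v.
\]
Since $Z_v=\max(Z_a,Z_b)$, this determines the tables from the leaves upward. The product of the denominators of the weights is a common denominator for all entries.
\end{proof}

\textbf{Bayesian networks on a poset.}
Suppose that the $\beta_x$ are among the variables of a Bayesian network in which each variable has at most $s$ values. Add the edges of the Hasse diagram to the moral graph, and suppose that the result has treewidth at most $t$. For fixed $t$, a tree decomposition of this width can be found in linear time~\cite{B96}. By copying bags we arrange that it has maximum degree three and a leaf bag $\{\beta_x\}$ for each $x$. Let $Z_e$ be the list of variables that the two bags at $e$ have in common, and repeatedly delete all leaves that are not locations.

Condition (M) holds because separation in the moral graph implies conditional independence~\cite{La}. If $x<y$ lie on opposite sides of $e$, then an increasing path from $x$ to $y$ in the Hasse diagram passes through a location of the separator. So the class of $x$ is determined by its relation to at most $t+1$ locations. We get a Markov tree of width $\max(s,4)^{t+1}$, and its tables are found by variable elimination. A hidden Markov chain along a total order is a simple example.

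\section{Nearly depth-first Search and Rescue}

We fix an OSR game or a CSR game with a Markov tree $T$ of width $d$. In the lemmas of this section and the next, $\eps\leq\frac1{10}$ is the reciprocal of an integer.

Put $\bar p=np/\eps$ and $Y=\{x\colon Pr(x)\leq\bar p\}$. Locations outside $Y$ are easy to deal with. If Searcher spends probability $\eps$ on the inspection of a single random location, then each of them is rescued with probability at least $\eps\bar p/n=p\geq V$. We therefore fix a Hider strategy $q$ on $Y$ and write
\[
W=\max_\sigma\Pi(\sigma,q)\geq V.
\]
Define thresholds $\theta_k=(1-\eps)^k\bar p$, and let $K$ be the least index with $\theta_K\leq\eps p/n$. Then
\begin{equation}\label{K}
K=O\left(\eps^{-1}\log(n/\eps)\right),\qquad
\frac{\eps^2\bar p}{2n^2}\leq\theta_K\leq\eps W.
\end{equation}

\begin{definition}\label{def:plan}
A \emph{plan} is a sequence of disjoint, possibly empty, \emph{layers} $L_1,\ldots,L_K\subset Y$ such that $x\in L_j$, $y\in L_k$ and $x<y$ imply $j\leq k$. In the CSR game we also require that any two locations of the plan are comparable. We write $S_k=L_1\cup\cdots\cup L_k$. The plan is \emph{safe} if $Pr(S_k)\geq\theta_k$ whenever $S_k\neq\emptyset$. Its \emph{worth} is $\sum_k\theta_kq(L_k)$.
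\end{definition}

Searcher carries out a plan by searching the layers one after another, each along a linear extension of the order. If the plan is safe, then her payoff against $q$ is at least its worth. A safe plan remains safe if locations are deleted from it. Any set $A$ of locations of a plan can also be searched on its own, so
\begin{equation}\label{alone}
q(A)Pr(A)\leq W.
\end{equation}

Put $\gamma=\eps/(3K^2)$. We say that a set $A\subset L_k$ is \emph{heavy} if $\theta_kq(A)\geq\gamma W$, and \emph{light} otherwise. The next lemma says that if Searcher profits on both sides of an edge while her survival probability is about $\theta$, then some value of the variable on that edge has probability about $\theta$.

\begin{lemma}\label{lem:key}
In a safe plan, let $A\subset L_j$ and $B\subset L_k$ be heavy sets on opposite sides of an edge $e$, where $j\leq k$. Then for some $z$ the interval $[\theta_k,\theta_j]$ meets
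\[
I_{e,z}=\left[\gamma^2\pi_e(z)/d,\ d\,\pi_e(z)\right].
\]
\end{lemma}

\begin{proof}
Let $a_z$ and $b_z$ be the success probabilities of $A$ and $B$ given $Z_e=z$. By (M) and safety, $\sum_z\pi_e(z)a_zb_z=Pr(A\cup B)\geq\theta_k$. Choose $z$ with $\pi_e(z)a_zb_z\geq\theta_k/d$. Then $\theta_k\leq d\,\pi_e(z)$. By \eqref{alone} we have $\pi_e(z)a_z\leq Pr(A)\leq\theta_j/\gamma$, and likewise $\pi_e(z)b_z\leq\theta_k/\gamma$. Therefore
\[
\pi_e(z)=\frac{\pi_e(z)a_z\cdot\pi_e(z)b_z}{\pi_e(z)a_zb_z}\leq\frac{d\,\theta_j}{\gamma^2}.\qedhere
\]
\end{proof}

Each interval $I_{e,z}$ contains at most $\nu=1+\lceil2\eps^{-1}\ln(d/\gamma)\rceil$ thresholds. Put
\begin{equation}\label{r}
r=9d\nu=O\left(\frac d\eps\log\frac{d\log n}{\eps}\right).
\end{equation}
A nonempty layer is a \emph{switch} for the edge $e$ if its union with the preceding nonempty layer has locations on both sides of $e$. For the first nonempty layer, this union is the layer itself.

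\begin{lemma}\label{lem:structure}
There is a safe plan of worth at least $(1-3\eps)W$ that has at most $r$ switches for every edge of $T$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a best response to $q$ and put
\[
L_k=\{x\in Y\colon\theta_k<\Pi(\sigma,x)\leq\theta_{k-1}\}.
\]
The payoff does not increase along $\sigma$, so this is a safe plan. Since $\Pi(\sigma,x)\leq\theta_0$ on $Y$, its worth is at least $(1-\eps)(W-\theta_K)\geq(1-2\eps)W$.

We prune this plan in two steps. First we discard every layer with $\theta_kq(L_k)<3\gamma W$. For each remaining layer we choose a \emph{center} $c_k$, which is a vertex such that every component of $T-c_k$ carries at most half of $q(L_k)$. Next, for each ordered pair of remaining layers $L_k,L_j$, we walk from $c_k$ to $c_j$. If we meet an edge such that the part of $L_k$ beyond it is light, then we mark that part for the first such edge. Let $L'_k$ be the unmarked part of $L_k$. The sets $L'_k$ form a safe plan, and the loss in worth is at most
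\[
\bigl(3K+K(K-1)\bigr)\gamma W\leq\eps W.
\]

It remains to count switches. Say that an edge \emph{splits} $L_k$ if the parts of $L_k$ on both sides are heavy. By Lemma~\ref{lem:key} with $j=k$, an edge splits at most $d\nu$ layers. Say that $L'_k$ \emph{strays} across an edge if it has a location on the side that does not contain $c_k$. We claim that at most $3d\nu+1$ layers stray across any edge $e$.

Let $H$ be the subtree spanned by the centers. If $e$ is in $H$, then both of its sides contain a center. Had the part of $L_k$ beyond $e$ been light, all of it would have been marked. So if $L'_k$ strays across an edge of $H$, then that edge splits $L_k$.

If $e$ is not in $H$, let $u$ be the vertex of $H$ that is closest to $e$, and suppose that $L'_k$ strays across $e$. If $c_k\neq u$, then $L'_k$ also strays across the last edge of the path from $c_k$ to $u$. That edge is in $H$, so it splits $L_k$. If $c_k=u$ is an internal vertex, then one of the at most three components of $T-u$ carries between a third and a half of $q(L_k)$. Again an edge at $u$ splits $L_k$. If $c_k=u$ is a leaf, then $u\in L_k$, which happens for at most one $k$. There are at most three edges at $u$, and the claim follows.

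Finally, consider consecutive nonempty layers $L'_j,L'_k$ whose centers are on opposite sides of $e$. At least half of $q(L_j)$ is on the side of $c_j$, and the same holds for~$k$. So by Lemma~\ref{lem:key}, applied to the original plan, $[\theta_k,\theta_j]$ meets some $I_{e,z}$. The intervals between consecutive nonempty layers lie end to end, and at most $\nu+1$ of them meet a given $I_{e,z}$. Hence there are at most $d(\nu+1)$ such pairs.

At a switch, either one of the layers involved strays, or their centers are on opposite sides. The number of switches is therefore at most $2(3d\nu+1)+d(\nu+1)\leq r$.
\end{proof}

A search \emph{crosses} an edge each time that two consecutive locations lie on opposite sides of it.

\begin{theorem}\label{thm:dfs}
Consider the OSR game on an unordered set with a Markov tree of width $d$, and let $0<\eps<1$. Searcher can guarantee $(1-\eps)V$ by a mix of searches, each of which crosses every edge of the tree
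\[
O\left(\frac d\eps\log\frac{d\log n}{\eps}\right)
\]
times.
\end{theorem}

\begin{proof}
We work with a small $\eps$ as above and rescale it at the end. Fix a depth-first order of the leaves. Any subsequence of it crosses every edge at most twice. Carry out the plan of Lemma~\ref{lem:structure}, searching each layer in this order. Only a switch can cause a crossing, once when the layer is entered and twice inside it. So against every $q$ on $Y$, some search with at most $3r$ crossings per edge has payoff at least $(1-3\eps)V$. By the minimax theorem, a mix of such searches guarantees this payoff on all of $Y$. If Searcher replaces it by a single random inspection with probability $\eps$, then she guarantees $(1-4\eps)V$ on $X$.
\end{proof}

\section{Approximately optimal Search and Rescue}

We will find a good plan by dynamic programming, storing about $rd$ numbers on each edge. Since $r$ grows like $\log\log n$, polynomially many possibilities for each number would be too many. Our first two lemmas bring this down to a power of $\log n$. The first is an adaptation of the balancing of tree decompositions~\cite{B89}.

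\begin{lemma}\label{lem:balance}
A Markov tree of width $d$ can be converted into a Markov tree of width $d^8$ and diameter $O(\log n)$, in time polynomial in $d$ and the input length.
\end{lemma}

\begin{proof}
Suppress the vertices of degree two, keeping one variable for each resulting edge, and keeping $\beta_x$ at the leaf $x$. At most $2n$ vertices remain. We cut the tree recursively into connected \emph{pieces}, starting from the whole tree. A boundary edge of a piece is an edge with exactly one end in it.

Let $U$ be a piece with at least two vertices and at most two boundary edges. Choose a vertex $c$ such that the components of $U-c$ have at most $|U|/2$ vertices. If $U$ has two boundary edges, let $u$ be the vertex closest to $c$ on the path in $U$ between them. Otherwise let $u=c$. Remove the at most six edges of $U$ at $u$ and $c$ one at a time. Each removal cuts a piece into two children, and all these pieces have at most eight boundary edges. We end up with $\{u\}$, $\{c\}$ and the components of $U-\{u,c\}$. A component that is adjacent to two of the removed edges lies between $u$ and $c$ and has none of the old boundary edges. Any other component has at most one of them. So every component has at most two boundary edges and at most $|U|/2$ vertices, and we can continue.

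The pieces form a binary tree of depth $O(\log n)$. On the edge above a piece we put the list of its boundary variables, and we repeatedly delete leaves that are not locations. Since the distribution is a product over the vertices, the variables inside and outside a piece are independent given its boundary variables. This gives (M). A piece is an intersection of at most eight sides and its complement is a union of at most eight sides. So they have at most $d^8$ and $8d\leq d^8$ classes, which gives (O). Each new table involves a bounded number of old variables and is found by variable elimination.
\end{proof}

From now on $T$ has diameter $D=O(\log n)$, and $d$ denotes its width after balancing. The number $r$ and Lemma~\ref{lem:structure} refer to this tree.

\medbreak
\textbf{Rounded messages.}
Let $S\subset Y$ and give an edge $e$ a direction. The \emph{message} $m_e(z)$ is the probability, given $Z_e=z$, that all locations of $S$ on the tail side of $e$ succeed. If the tail is a leaf $y$, then $m_e(z)=z$ for $y\in S$ and $m_e(z)=1$ for $y\notin S$. Otherwise, by (M),
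\begin{equation}\label{message}
m_e(z)=\E\Bigl[\,\prod_f m_f(Z_f)\Bigm|Z_e=z\Bigr],
\end{equation}
where $f$ runs over the other edges at the tail, directed towards it. If $e$ points to a leaf $x\in S$, then $Pr(S)=Pr(x)m_e(1)$.

Put
\[
\tau=\frac{\eps^3}{8dn^3D},\qquad
\eta=\frac{\eps}{4D\lceil\ln(1/\tau)\rceil},\qquad
u_{e,z}=\min\left(1,\frac{\bar p}{\pi_e(z)}\right).
\]
Let $\Gamma$ be the progression $\tau,\tau(1+\eta),\tau(1+\eta)^2,\ldots$ up to its first term that is at least one. The \emph{grid} $G_{e,z}$ consists of $0$, $1$ and those numbers $u_{e,z}g$ and $1-g$, for $g\in\Gamma$, that lie in $[0,1]$. Its size is at most $G=2|\Gamma|+2=(\eps^{-1}\log dn)^{O(1)}$. The \emph{rounded messages} $\tilde m_e$ are defined by the same recursion as the messages, except that each result of \eqref{message} is rounded down to $G_{e,z}$. Note that $\tilde m_e$ depends only on the part of $S$ on the tail side of $e$.

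\begin{lemma}\label{lem:round}
Let $x\in S\subset Y$ and let $e_0$ be the edge that points to $x$. Then $Pr(x)\tilde m_{e_0}(1)\leq Pr(S)$. If $Pr(S)\geq\theta_K$, then also $Pr(x)\tilde m_{e_0}(1)\geq(1-\eps)Pr(S)$.
\end{lemma}

\begin{proof}
Direct all edges towards $x$, and write $\hat m_e$ for the value of $\tilde m_e$ just before it is rounded. By induction $\tilde m_e\leq\hat m_e\leq m_e$, which gives the first statement. For $y=\hat m_e(z)$ we claim that
\begin{equation}\label{error}
y-\tilde m_e(z)\leq2\eta\,y(1-y)+2\tau\bar p/\pi_e(z).
\end{equation}
If $S$ has no location on the tail side, then $y=1$ and there is no error. Otherwise $\pi_e(z)m_e(z)\leq\bar p$ because $S\subset Y$, and so $y\leq u_{e,z}$. If $y\leq\frac12$, then the grid points $0$ and $u_{e,z}g$ limit the error to $\max(\eta y,\tau u_{e,z})$. If $y>\frac12$, then the grid points $1-g$ limit it to $\max(\eta(1-y),\tau)$, and in this case $\tau\leq2\tau u_{e,z}$. This proves \eqref{error}.

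Measure depth from $x$, so that $e_0$ has depth one. Let $C_j$ consist of the edges of depth $j$ and the edges of smaller depth whose tail is a leaf. Put
\[
\Phi_j=\E\Bigl[\beta_x\prod_{e\in C_j}\tilde m_e(Z_e)\Bigr].
\]
Then $\Phi_1=Pr(x)\tilde m_{e_0}(1)$ and $\Phi_{D+1}=Pr(S)$. Fix $j$, and write $y_e=\hat m_e(Z_e)$ and $U=\prod_{e\in C_j}y_e$. By (M) we have $\Phi_{j+1}=\E[\beta_xU]$, so the $\Phi_j$ are nondecreasing. We replace the factors $y_e$ by their rounded values one at a time. Since $|C_j|\leq n-1$ and $\E[1/\pi_e(Z_e)]\leq d$, inequality \eqref{error} gives
\[
\Phi_{j+1}-\Phi_j\leq2\eta\,\E\Bigl[\beta_xU\sum_{e\in C_j}(1-y_e)\Bigr]+2\tau(n-1)d\bar p.
\]
Now $U\sum(1-y_e)\leq U\ln(1/U)\leq U\ln(1/\tau)+\tau$, and $\E[\beta_x]\leq\bar p$. Hence
\[
\Phi_{j+1}-\Phi_j\leq2\eta\ln(1/\tau)Pr(S)+2\tau nd\bar p.
\]
By \eqref{K}, the sum of these bounds over $j=1,\ldots,D$ is at most $\frac\eps2Pr(S)+\frac\eps2\theta_K$.
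\end{proof}

\begin{lemma}\label{lem:response}
Given a rational Hider strategy $q$ on $Y$, a search with payoff at least $(1-4\eps)W$ against $q$ can be found in time $2^{(d/\eps)^{O(1)}}$ times a fixed polynomial in the input length.
\end{lemma}

\begin{proof}
A \emph{certificate} for a plan assigns an \emph{entry} to every edge $e$ and every index $k=1,\ldots,K$. An entry is either blank, or it consists of a direction of $e$ and a vector in $\prod_zG_{e,z}$. We impose three conditions.
\begin{enumerate}
\item[(i)] On each edge, the entry changes at most $r+1$ times as $k$ increases.
\item[(ii)] At an internal vertex, for each $k$, either all entries are blank, or one points away from the vertex and all others point towards it. In the second case the outgoing vector is obtained from the incoming ones by \eqref{message} and rounding.
\item[(iii)] At a leaf $x$, for each $k$, a blank entry requires $x\notin S_k$. An outgoing entry has to be the message of this leaf for $S_k$. An incoming entry with vector $m$ requires $x\in S_k$ and $Pr(x)m(1)\geq(1-\eps)\theta_k$.
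\end{enumerate}

Suppose that a plan has a certificate and that $S_k\neq\emptyset$. Then some entry with index $k$ is not blank, and by (ii) none is. If we follow the arrows, then we arrive at a leaf $x$, and by (ii) all edges point towards $x$. So the vectors are the rounded messages for $S_k$, and Lemma~\ref{lem:round} gives $Pr(S_k)\geq(1-\eps)\theta_k$. The payoff of the plan is therefore at least $1-\eps$ times its worth.

The plan of Lemma~\ref{lem:structure} has a certificate. To see this, choose a location in each nonempty layer. If $S_k$ is empty, use blank entries. Otherwise direct all edges towards the chosen location of the last nonempty layer in $S_k$, and use the rounded messages for $S_k$. Conditions (ii) and (iii) follow from safety and Lemma~\ref{lem:round}. An empty layer changes no entry. If a nonempty layer $L_k$ is neither the first one nor a switch for $e$, then all of $L_k$ lies on the side to which $e$ already points. So the direction and the part of $S_k$ on the tail side stay the same, and so does the entry. This proves (i).

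It suffices to find a plan of maximum worth among those that have a certificate. Root $T$ at an internal vertex. The \emph{state} of an edge consists of its $K$ entries, subject to (i), and of a record for each class on its lower side. The record holds the least and the greatest index of a layer that meets this class, or says that there is none. Each class below an edge is a union of classes below its child edges, so the records can be updated from the leaves upward. For two classes below different children of a vertex, all pairs of representatives are in the same order relation. So the records decide whether Definition~\ref{def:plan} holds for all pairs of locations that have this vertex as their lowest common ancestor.

Every condition now involves only the states at a single vertex, and the worth is a sum over the leaves. We compute the maximum worth below each edge for each of its states, by trying all combinations of states at each vertex. By \eqref{K} and \eqref{r}, the number of states of an edge is at most
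\[
\bigl(K(2G^d+1)\bigr)^{r+2}(K^2+1)^d
=\exp O\left(\frac{d^2}\eps\log^2\frac{d\log n}\eps\right).
\]
For any $A>0$ we have $A(\ln\ln n)^2\leq A^2+(\ln\ln n)^4\leq A^2+\ln n+O(1)$. So the number of states is at most $2^{(d/\eps)^{O(1)}}n$, and the time bound follows.
\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes an OSR game or a CSR game with a Markov tree of width $d$, and a number $0<\eps<1$, and returns mixed strategies $\mu$ and $q$ such that
\[
\min_{x\in X}\Pi(\mu,x)\geq(1-\eps)\max_\sigma\Pi(\sigma,q).
\]
In particular, it determines $V$ up to a factor $1-\eps$. Its running time is $2^{(d/\eps)^{O(1)}}$ times a polynomial in the input length whose degree does not depend on $d$ or $\eps$.
\end{theorem}

\begin{proof}
Again we rescale $\eps$ at the end. We balance the tree and play $J=2n^3/\eps^3$ rounds of multiplicative weights. Initially each $x\in Y$ has weight one. In round $j$, let $q_j$ be proportional to the weights and let $\sigma_j$ be the response of Lemma~\ref{lem:response}. Then multiply the weight of $x$ by $1-\eps\,\Pi(\sigma_j,x)/\bar p$. All numbers have length polynomial in $J$ and the input length.

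Let $v$ be the least of the payoffs $\Pi(\sigma_j,q_j)$, and let $q$ be the Hider strategy of the corresponding round. Then
\[
V\leq\max_\sigma\Pi(\sigma,q)\leq v/(1-4\eps),
\]
and $v\geq\eps\bar p/(2n^2)$ by \eqref{trivial}. Let $\mu_0$ be the uniform mix of the $\sigma_j$. We compare the final weight of $x\in Y$ to the final total weight. Since $1-\eps a\geq(1-\eps)^a$ for $0\leq a\leq1$, we find
\[
(1-\eps)^{J\,\Pi(\mu_0,x)/\bar p}\leq n\exp(-\eps Jv/\bar p).
\]
Using $-\ln(1-\eps)\leq\eps/(1-\eps)$, we conclude that
\[
\Pi(\mu_0,x)\geq(1-\eps)\left(v-\frac{\bar p\ln n}{\eps J}\right)\geq(1-\eps)^2v.
\]
A location with $Pr(x)=p$ belongs to $Y$, so in particular $p\geq(1-\eps)^2v$. Let $\mu$ follow $\mu_0$ with probability $1-\eps$ and inspect a single random location otherwise. It guarantees $(1-\eps)^3v$ on all of $X$. The two guarantees are within a factor $(1-\eps)^3(1-4\eps)\geq1-7\eps$.
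\end{proof}

An approximation scheme is called \emph{efficient} if its running time is a function of $\eps$ times a fixed polynomial. The examples of Section~2 give the following.

\begin{corollary}\label{cor}
There is an efficient polynomial-time approximation scheme for the value and for the strategies of both players in:
\begin{enumerate}
\item[(a)] the OSR game on an unordered set with a completely reducible distribution, given by its weighted tree, with arbitrary Bayesian factors;
\item[(b)] the OSR game and the CSR game for a Bayesian network on a poset, if the number of values per variable and the treewidth of the union of the moral graph and the Hasse diagram are bounded by constants.
\end{enumerate}
\end{corollary}

\section{Negatively correlated Search and Rescue}

In this section we consider the OSR game on an unordered $X$. Completing a search does not lower any payoff, so we may restrict Searcher to complete searches when we determine the value.

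Suppose that some of the locations are grouped into disjoint pairs, indexed by~$i$. For numbers $\alpha_x>0$ and $\rho_i\geq0$ put
\begin{equation}\label{pairs}
Pr(S)=\prod_{x\in S}\frac1{1+\alpha_x}\prod_{i\colon S\text{ meets pair }i}(1+\rho_i).
\end{equation}
The pairs and the unpaired locations are independent of each other. Of the four outcomes for a pair $\{x,y\}$, only a double failure could get a negative probability. It does not, and \eqref{pairs} defines a distribution, provided that
\begin{equation}\label{valid}
\rho_i\leq\frac{\alpha_x\alpha_y}{1+\alpha_x+\alpha_y}.
\end{equation}
This distribution is completely reducible, with Bayesian factor $1+\rho_i$ at the parent of pair $i$ and factor one at all other internal nodes. Let $E_i$ be the set of locations that are searched before the first member of pair $i$. The following identity extends a telescoping sum from~\cite{L}.

\begin{lemma}\label{lem:tele}
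For the distribution \eqref{pairs} and every complete search $\sigma$,
\[
\sum_{x\in X}\alpha_x\Pi(\sigma,x)=1-Pr(X)+\sum_i\rho_iPr(E_i).
\]
\end{lemma}

\begin{proof}
Let $P_j$ be the success probability of the first $j$ locations and let $x$ be the $j$-th location. If $x$ is the first member of pair $i$, then $\alpha_xP_j=P_{j-1}-P_j+\rho_iP_{j-1}$. Otherwise $\alpha_xP_j=P_{j-1}-P_j$. Now add these equations.
\end{proof}

\textbf{Backjumping.}
Consider a node whose two children have leaf sets $A$ and $B$. A \emph{backjumping} search that comes to $A$ first has to visit a leaf of $B$ before it visits a second leaf of $A$. The conjecture in~\cite[Section 4]{BF} is that an optimal Searcher strategy contains a backjumping search whenever all Bayesian factors are at least one.

\begin{theorem}\label{thm:back}
For all $w\geq1$ sufficiently close to one, Fig.~\ref{fig} defines a completely reducible distribution for which no optimal Searcher strategy gives positive probability to a backjumping search.
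\end{theorem}

\begin{proof}
For $w=1$ we have \eqref{pairs} with pairs $\{a,a'\}$ and $\{b,b'\}$, where $\alpha_x=3$ on the pairs, $\alpha_c=\frac19$, and $\rho_1=\rho_2=1$. Inequality \eqref{valid} is strict, so all $32$ outcomes have positive probability. By continuity we still have a distribution for $w$ near one.

Let $w=1$ and let $q$ be proportional to $\alpha$. A best response to $q$ is complete. We have $Pr(E_1)+Pr(E_2)\leq1+\frac12$, with equality exactly if the first two locations are one member of each pair. By Lemma~\ref{lem:tele} these searches are the best responses. None of them is backjumping, since each visits two leaves in the left branch of the root before it visits $c$. Their payoff is
\[
v=\frac{1-\frac9{640}+\frac32}{12+\frac19}=0.205\ldots
\]
Apply a uniformly random symmetry of the tree to each of the best responses $abca'b'$ and $aba'b'c$. The resulting strategies rescue at $c$ with probability $\frac9{40}>v$ and $\frac9{640}<v$, respectively. So a proper mix of the two rescues at $c$ with probability $v$. The other four locations have equal payoffs and the $q$-average is $v$, so all payoffs are $v$. Hence $V=v$ and $q$ is optimal.

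A symmetric optimal Hider strategy has to give the same payoff against both symmetrized searches. The difference of these payoffs is an affine function of the probability of hiding at $c$, and it is not identically zero. So $q$ is the only symmetric optimal strategy.

For $w$ near one, choose a symmetric optimal Hider strategy $q_w$, which exists by averaging. Every limit point for $w\to1$ is symmetric and optimal at $w=1$, so $q_w\to q$. There are finitely many searches. Therefore, for $w$ close to one, every best response to $q_w$ is among the best responses that we found above. An optimal Searcher strategy uses only best responses to $q_w$.
\end{proof}

For $w>1$ the ratios $Pr(x)Pr(y)/Pr(x,y)$ determine the tree, so the conjecture cannot be saved by choosing another tree for the same distribution.

\medbreak
\textbf{Balanced orientations.}
In the example, Searcher has to decide for each pair which member comes first. With many pairs this decision can encode an orientation of a graph.

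Consider a graph with positive integer edge weights $c_i$. An orientation is \emph{balanced} if the incoming weight equals the outgoing weight at every vertex. The problem of finding one is known as Circulating Orientation~\cite{BCW}. It is strongly NP-hard, and we include the short argument. Exact cover by triples is NP-complete even if each element of the ground set $U$ lies in exactly three triples~\cite{G}. Take as vertices the elements, the triples, and two extra vertices $h,h'$. Join each element to $h'$ and to its three triples by edges of weight one. Join each triple to $h$ by an edge of weight three, and join $h$ to $h'$ by an edge of weight $|U|$. In a balanced orientation, possibly after reversing it, all unit edges at $h'$ point to the elements. So each element receives exactly one edge from a triple. A triple sends out all of its unit edges or none, and those that do form an exact cover. Conversely, an exact cover gives an orientation that is balanced at every vertex other than $h$, and hence also at $h$.

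Number the vertices of such a graph $2,3,\ldots$ and let $a_i<b_i$ be the ends of edge~$i$. Put $B=\sum_ic_i(a_i+b_i)$. For an orientation, let $u_i$ be the tail of edge $i$, and let $\xi_i=1$ if $u_i=b_i$ and $\xi_i=-1$ otherwise. We use a quadratic form that is familiar from scheduling~\cite{S}:
\[
Q=\sum_{i<j}c_ic_j\min(u_i,u_j).
\]

\begin{lemma}\label{lem:Q}
There are rational numbers $Q_0$ and $\kappa_i$, computable in polynomial time and independent of the orientation, with $|Q_0|\leq B^2$ and $\sum_i|\kappa_i|\leq B^2$, such that
\[
Q=Q_0+\sum_i\kappa_i\xi_i+\Delta.
\]
Here $\Delta=0$ if the orientation is balanced and $\Delta\geq\frac18$ if it is not.
\end{lemma}

\begin{proof}
For $k\geq1$ let $y_k$ be the total weight of the edges with $u_i\geq k$. Then $Q=\frac12\sum_ky_k^2-\frac12\sum_ic_i^2u_i$. Let $\bar y_k$ be the average of $y_k$ over an orientation and its reverse, which does not depend on the orientation. Then
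\[
y_k-\bar y_k=\tfrac12\sum_{i\colon a_i<k\leq b_i}c_i\xi_i
\]
is a multiple of $\frac12$, and it vanishes for all $k$ exactly if the orientation is balanced. Expanding the squares gives the formula, with $\Delta=\frac12\sum_k(y_k-\bar y_k)^2$ and
\[
Q_0=\tfrac12\sum_k\bar y_k^2-\tfrac14\sum_ic_i^2(a_i+b_i),\qquad
\kappa_i=\tfrac12c_i\sum_{a_i<k\leq b_i}\bar y_k-\tfrac14c_i^2(b_i-a_i).
\]
The bounds follow from $\sum_k\bar y_k=B/2$ and $c_i\leq B$.
\end{proof}

\begin{theorem}\label{thm:hard}
It is strongly NP-hard to compute the value of the OSR game on an unordered set with a completely reducible distribution, even if all Bayesian factors are at least one and the distribution has the form \eqref{pairs}. Unless $\mathrm P=\mathrm{NP}$, the value has no fully polynomial approximation scheme.
\end{theorem}

\begin{proof}
Take a weighted graph as above. For each edge $i$ create a pair of locations $(i,a_i)$ and $(i,b_i)$, and give $x=(i,u)$ the \emph{length} $t_x=c_iu\geq2$. These lengths add up to $B$. Add $1000B^4$ unpaired locations of length one, which we call \emph{fillers}. Let $N$ be the total length and let $\delta=N^{-4}$. We use \eqref{pairs} with
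\[
\alpha_x=\delta t_x,\qquad\rho_i=\delta^2c_i.
\]
For a pair we have $\alpha_x\alpha_y\geq6\rho_i$ and $1+\alpha_x+\alpha_y\leq2$, so \eqref{valid} holds. All weights of the tree are ratios of polynomially bounded integers. We may assume that $B$ is large. Terms $o(1)$ tend to zero as $B\to\infty$, uniformly in all other data.

For every set $S$ of total length $t(S)$,
\begin{equation}\label{first}
Pr(S)=1-\delta t(S)+O(\delta^2N^2).
\end{equation}
Put $F(\sigma)=\sum_ic_it(E_i)$, which lies between $0$ and $BN$, and define
\[
V^*=\frac1N\left(\frac{1-Pr(X)}\delta+\delta\sum_ic_i-\delta^2Q_0\right).
\]
We substitute \eqref{first} in the right-hand side of Lemma~\ref{lem:tele} for each $E_i$, and divide by $\delta$. The error is $O(\delta^3N^3)=o(\delta^2)$, so
\begin{equation}\label{H1}
\sum_xt_x\bigl(\Pi(\sigma,x)-V^*\bigr)=\delta^2\bigl(Q_0-F(\sigma)+o(1)\bigr).
\end{equation}
Let $\bar t=\sum_xt_x^2/N$, so that $1\leq\bar t\leq\frac32$. For every complete search, $\sum_xt_x\,t(\sigma_{\leq x})=N(N+\bar t)/2$. It follows from \eqref{first} and \eqref{H1} that $V^*=1-\delta(N+\bar t)/2+o(\delta)$, and hence
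\begin{equation}\label{H2}
\Pi(\sigma,x)-V^*=\delta\left(\frac{N+\bar t}2-t(\sigma_{\leq x})+o(1)\right).
\end{equation}

A search defines an orientation, in which $u$ is the tail of edge $i$ if $(i,u)$ is the first member of its pair. If pair $i$ is entered before pair $j$, then its first member contributes $c_jc_iu_i$ to $F$. Therefore $F\geq Q$. Equality holds if the search begins with all first members, in nondecreasing order of $u_i$.

\emph{Suppose that there is no balanced orientation.} We claim that
\begin{equation}\label{no}
V<V^*-\frac{\delta^2}{16N}.
\end{equation}
If not, then for an optimal $\mu$ all numbers $s_x=\Pi(\mu,x)-V^*+\delta^2/(16N)$ are nonnegative. By \eqref{H1},
\[
\sum_xt_xs_x=\delta^2\left(Q_0-\E F+\tfrac1{16}+o(1)\right).
\]
This has two consequences. First, $\E F\leq Q_0+\frac1{16}+o(1)\leq2B^2$. Second, $0\leq s_x\leq2\delta^2B^2=o(\delta)$, so \eqref{H2} gives $\E\,t(\sigma_{\leq x})\geq N/2$ for all $x$. If $x$ is the first member of its pair, then $t(\sigma_{\leq x})\leq F+B$. For every paired location we get
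\[
N/2\leq3B^2+N\cdot\Prob(x\text{ is the second member of its pair}).
\]
This holds for both members, so $|\E\xi_i|\leq6B^2/N$. By Lemma~\ref{lem:Q},
\[
\E F\geq\E Q\geq Q_0-6B^4/N+\tfrac18>Q_0+\tfrac1{10}.
\]
This contradicts the first consequence and proves \eqref{no}.

\emph{Suppose that there is a balanced orientation.} Let $A$ be the list of locations $(i,u)$ for which $u$ is the tail of $i$, in nondecreasing order of $u$. Let $A'$ be the corresponding list for the reversed orientation. Each paired location $x$ is \emph{promoted} with a probability $\lambda_x$, independently of the others. Searcher tosses a fair coin. On heads she searches $A$, then the promoted members of $A'$, then the fillers in uniformly random order, and finally the rest of $A'$ backwards. On tails she does the same with $A$ and $A'$ exchanged. Call this strategy $\mu_\lambda$.

The sets $E_i$ depend only on the coin. So by Lemma~\ref{lem:tele} the average
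\[
v=\frac1N\sum_xt_x\Pi(\mu_\lambda,x)
\]
does not depend on $\lambda$. Both orientations are balanced and their signs $\xi_i$ are opposite. Hence $\E F=Q_0$, and $v=V^*+o(\delta^2/N)$ by \eqref{H1}. We will choose $\lambda$ so that every location has payoff $v$.

If $\lambda_x=1$, then $x$ always precedes the fillers. So $t(\sigma_{\leq x})\leq B$, and $\Pi(\mu_\lambda,x)>v$ by \eqref{H2}. If all coordinates of $\lambda$ vanish, then the random search has the same distribution as its reverse, so
\[
\E\,t(\sigma_{\leq x})=(N+t_x)/2\geq N/2+1.
\]
Promoting other locations can only add predecessors of $x$. Since $\bar t\leq\frac32$, it follows from \eqref{H2} that $\Pi(\mu_\lambda,x)<v$ whenever $\lambda_x=0$.

The Poincar\'e--Miranda theorem~\cite{K} says that a continuous map $f\colon[0,1]^m\to\mathbb R^m$ has a zero if each $f_j$ is negative on the face $\lambda_j=0$ and positive on the face $\lambda_j=1$. So for some $\lambda$ all paired locations have payoff $v$. The fillers have equal payoffs and the average is $v$, so they have payoff $v$ as well. Thus
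\begin{equation}\label{yes}
V\geq v\geq V^*-\frac{\delta^2}{32N}.
\end{equation}

The number $V^*$ can be computed in polynomial time, and the gap between \eqref{no} and \eqref{yes} is $N^{-9}/32$. So an approximation of $V$ with an inverse polynomial error decides whether there is a balanced orientation.
\end{proof}

\section{Conclusion}

For completely reducible distributions on an unordered set, Lidbetter's recursion solves the game if the Bayesian factors are at most one. If larger factors are allowed, then the game is strongly NP-hard and optimal play need not involve backjumping, but there is an efficient approximation scheme. The scheme does not depend on the product form of the distribution. It applies to ordered and chained games, as long as the distribution and the order share a tree of bounded width.

The dependence of the running time on the width and the accuracy is too large for practical use, and we have not tried to optimize it. Our algorithm gives no polynomial bound for unbounded width, or for an order and a distribution that decompose along different trees. We also do not know the true growth of the number of crossings in Theorem~\ref{thm:dfs}, and in particular whether it has to grow with $n$ at all.

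\begin{thebibliography}{99}

\bibitem{AK} S.~Arora and G.~Karakostas, \emph{Approximation schemes for minimum latency problems}, SIAM J. Comput., 32 (2003), pp.~1317--1337.

\bibitem{B89} H.~L. Bodlaender, \emph{NC-algorithms for graphs with small treewidth}, in Graph-Theoretic Concepts in Computer Science (WG 1988), Springer, 1989, pp.~1--10.

\bibitem{B96} H.~L. Bodlaender, \emph{A linear-time algorithm for finding tree-decompositions of small treewidth}, SIAM J. Comput., 25 (1996), pp.~1305--1317.

\bibitem{BCW} H.~L. Bodlaender, G.~Cornelissen, and M.~van der Wegen, \emph{Problems hard for treewidth but easy for stable gonality}, in Graph-Theoretic Concepts in Computer Science (WG 2022), Springer, 2022.

\bibitem{BF} J.-T. Brethouwer and R.~Fokkink, \emph{Search and Rescue on a poset}, arXiv:2312.06622, 2023.

\bibitem{dC} C.~P. de Campos, \emph{New results for the MAP problem in Bayesian networks}, arXiv:1007.3884, 2010.

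\bibitem{FLV} R.~Fokkink, T.~Lidbetter, and L.~A. V\'egh, \emph{On submodular search and machine scheduling}, Math. Oper. Res., 44 (2019), pp.~1431--1449.

\bibitem{FS} Y.~Freund and R.~E. Schapire, \emph{Adaptive game playing using multiplicative weights}, Games Econom. Behav., 29 (1999), pp.~79--103.

\bibitem{G} T.~F. Gonzalez, \emph{Clustering to minimize the maximum intercluster distance}, Theoret. Comput. Sci., 38 (1985), pp.~293--306.

\bibitem{HL} L.~Hellerstein and T.~Lidbetter, \emph{A game theoretic approach to a problem in polymatroid maximization}, arXiv:2104.10236, 2021.

\bibitem{HLP} L.~Hellerstein, T.~Lidbetter, and D.~Pirutinsky, \emph{Solving zero-sum games using best-response oracles with applications to search games}, Oper. Res., 67 (2019), pp.~731--743.

\bibitem{K} W.~Kulpa, \emph{The Poincar\'e--Miranda theorem}, Amer. Math. Monthly, 104 (1997), pp.~545--550.

\bibitem{La} S.~L. Lauritzen, \emph{Graphical Models}, Oxford University Press, 1996.

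\bibitem{L} T.~Lidbetter, \emph{Search and rescue in the face of uncertain threats}, European J. Oper. Res., 285 (2020), pp.~1153--1160.

\bibitem{LX} T.~Lidbetter and Y.~Xie, \emph{The search and rescue game on a cycle}, arXiv:2208.00482, 2022.

\bibitem{MS} S.~Mahalanabis and D.~\v{S}tefankovi\v{c}, \emph{Subset selection for Gaussian Markov random fields}, arXiv:1209.5991, 2012.

\bibitem{S} M.~Skutella, \emph{Convex quadratic and semidefinite programming relaxations in scheduling}, J. ACM, 48 (2001), pp.~206--242.

\bibitem{YLB} M.~Yao, T.~Lidbetter, and M.~Baykal-G\"ursoy, \emph{Quiz show games: searching with bimodal hiding}, arXiv:2607.12867, 2026.

\end{thebibliography}
\end{document}
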